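# Exponential Speed or Global Convergence: A Dichotomy for Self-Adaptation with One Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Step size adaptation lets evolutionary algorithms approach an optimum exponentially fast, while algorithms without it can converge to the global optimum. These two properties are shown to exclude each other for comparison-based, translation- and scale-invariant algorithms whose state consists of one point, one step size and a finite memory. The starting point is drawn from a density. Mutation distribution and adaptation rule are arbitrary, apart from a condition on mutation directions that holds in dimension one and for all isotropic algorithms. The boundary is exact: every subexponential speed at a unique nondegenerate global minimum is compatible with global convergence on continuous functions with bounded lower level sets.

## 1 Introduction

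Rudolph (1999, 2001) proved that an evolution strategy (ES) with the $1/5$-success rule may stay at a local optimum forever. He found that a very slow step size schedule permits escape, and asked whether some other mutation distribution would permit it under a fast schedule. Cauchy mutations, proposed by Kappler (1996) and Yao and Liu (1996), did not help. This leaves a general question: can *any* choice of mutation distribution and adaptation rule make a self-adaptive algorithm both exponentially fast and globally convergent?

Later results concern particular algorithms or require stability. Auger and Hansen (2016) derived exponential behavior from the stability of a normalized Markov chain, and Touré et al. (2023) verified this stability for strategies with recombination. Glasmachers (2020) studied convergence to critical points and premature convergence of the $(1+1)$-ES. Huang and Zhang (2026) gave conditions under which probabilistic direct search fails on convex functions. Closest to the present work, Gissler (2026) proved that a Gaussian $(\mu/\mu_w,\lambda)$-ES with suitable parameters, started near a nondegenerate local minimum with a small step size, converges to it exponentially fast with high probability. None of these results rules out a better design.

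This paper treats the translation- and scale-invariant algorithms of Auger and Hansen (2016), which use only comparisons and keep one point and one step size. A finite memory is also allowed. No moment, continuity or stability assumption is made. The only further condition is that the difference of two distinct offspring almost never lies in a prescribed hyperplane through the origin. There are two main results.

* On a positive definite quadratic and from almost every starting point, almost every exponentially fast run samples each compact set not containing the optimum only finitely often (Theorem 1). Hence a randomly initialized algorithm that is exponentially fast on a single such quadratic is not globally convergent (Theorem 2).
* For every $h(k)=o(k)$, some $(1+1)$-ES in the same class converges globally on all continuous functions with bounded lower level sets. If the global minimum is unique and nondegenerate, its error after $k$ steps is eventually at most $e^{-h(k)}$ (Theorem 3).

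The idea behind Theorem 1 is as follows. An exponentially fast run can spend on average only a bounded number of samples on each length scale. In a steady state all scales are treated alike, so the scale of the initial search also receives only finitely many samples. The main work is to show that exponential speed *forces* a steady state, which reverses the implication of Auger and Hansen.

Several ingredients have a history. Counting possible rankings is a standard tool for lower bounds (Fournier and Teytaud 2011). Dietzfelbinger et al. (2010) exploited that a fixed mutation distribution must divide its mass among scales. Invariant densities were deduced from expansion by Keller (1990) for interval maps and by Tsujii (2001) for piecewise linear maps. Lemma 2 combines a renewal argument for stationary increments (cf. Berbee 1979) with the Kesten–Spitzer–Whitman range argument (Spitzer 1964). The potential in Lemma 9 follows the pattern of Akimoto et al. (2018).

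Section 2 describes the setting and Section 3 proves the negative results. Section 4 proves sharpness and treats algorithms with richer states under stability assumptions. Section 5 discusses the consequences.

## 2 Description of the Scenario

### 2.1 Algorithms

Let $f:\mathbb R^n\to\mathbb R$ be the function to be minimized, $M$ a finite set of *modes*, and $(U_k)_{k\ge0}$ independent and identically distributed *seeds* in an arbitrary measurable space. The state in generation $k$ is $(X_k,\sigma_k,m_k)\in\mathbb R^n\times(0,\infty)\times M$. The algorithm evaluates the *samples*

$$Y_{k,i}=X_k+\sigma_k\,z_i(U_k,m_k),\qquad i=1,\dots,\lambda,\tag{1}$$

and observes their *ranking* $R_k$, that is, the signs of all differences $f(Y_{k,i})-f(Y_{k,j})$. It then sets

$$\begin{aligned}X_{k+1}&=X_k+\sigma_k\,a(U_k,m_k,R_k),\\ \sigma_{k+1}&=\sigma_k\,b(U_k,m_k,R_k),\\ m_{k+1}&=\psi(U_k,m_k,R_k).\end{aligned}\tag{2}$$

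The maps $z_i$, $a$, $b>0$ and $\psi$ need only be measurable. The parent is included among the samples by taking $z_1=0$. One condition is imposed:

**(D)** For all $m,i,j$ and every $e\in\mathbb R^n\setminus\{0\}$, the difference $\zeta=z_i(U_0,m)-z_j(U_0,m)$ satisfies $\mathsf P\{\zeta\ne0,\ \langle e,\zeta\rangle=0\}=0$.

This always holds if $n=1$. In any dimension it holds if each difference is spherically symmetric or has a density. It excludes, for instance, mutations along coordinate axes when $n\ge2$.

The class contains the $(1+\lambda)$-strategies of Rudolph (1999), where the mode counts trials and successes. It also contains $(1,\lambda)$-, $(1+\lambda)$- and intermediate $(\mu/\mu,\lambda)$-strategies with one lognormally mutated step size. The tails of the mutations and of the step size changes may be arbitrarily heavy.

### 2.2 Test Problem

An algorithm with a given initialization is called *globally convergent* if, for every continuous $f$ with bounded lower level sets, the best sampled value tends to $\min f$ almost surely. The test problem is

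$$q(y)=(y-\theta)^{\mathsf T}H\,(y-\theta)$$

with $H$ symmetric and positive definite. Let $d_k=\min\{|Y_{s,i}-\theta|:s\le k,\ i\le\lambda\}$. A run is called *fast* if

$$\limsup_{k\to\infty}\frac1k\log\frac1{d_k}>0 .$$

This weak form of exponential convergence concerns only the best sample, and only along a subsequence. A run *stops exploring* if every compact subset of $\mathbb R^n\setminus\{\theta\}$ contains $Y_{k,i}$ for only finitely many pairs $(k,i)$.

Throughout, $B(x,r)$ denotes an open ball and $\kappa_n$ the volume of the unit ball in $\mathbb R^n$.

### 2.3 Criteria for Failure

The first criterion applies to any algorithm that learns about $f$ only through its samples.

**Lemma 1** *Let $f$ be continuous with bounded lower level sets and minimizer $\theta$. Suppose the run on $f$ stops exploring with probability at least $p$. For every $\epsilon>0$ there is a function $g$, with $g-f$ smooth and compactly supported, such that with probability at least $p-\epsilon$ all values sampled in the run on $g$ are at least $\min g+1$.*

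**Proof:** Only countably many points are sampled with positive probability. Choose $y^*\neq\theta$ outside this set. Almost surely, the samples of a run that stops exploring keep a positive distance from $y^*$. For small $\delta$, the run on $f$ therefore avoids $B(y^*,\delta)$ with probability at least $p-\epsilon$. Subtract from $f$ a smooth bump supported in this ball so that $g(y^*)\le\min f-1$. With the same seeds, the runs on $f$ and $g$ agree until the ball is sampled. □

A real sequence $(w_k)$ has *linear range* if the number $L_T$ of distinct integers among $\lfloor w_0\rfloor,\dots,\lfloor w_{T-1}\rfloor$ satisfies $\limsup L_T/T>0$. This property is unaffected by adding a constant or deleting finitely many terms. In the next criterion, $W_k$ will be the logarithm of the step size and $W_k+\eta_k$ the logarithm of the distance from a sample to $\theta$.

**Lemma 2** *Let $(\Delta_k,\eta_k)_{k\ge0}$ be a stationary sequence in $\mathbb R\times[-\infty,\infty)$ and $W_k=\sum_{s<k}\Delta_s$. Almost surely, if $W_k\to-\infty$ or $(W_k)$ has linear range, then every bounded interval contains $W_k+\eta_k$ for only finitely many $k$.*

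**Proof:** Let $N_s$ be the number of $k\ge s$ with $|W_k-W_s|\le1$, and fix positive integers $\nu$ and $c$. An interval of length 1 contains $W_s$ for at most $\nu$ indices $s$ with $N_s\le\nu$, because the earliest of them counts them all. Shifting the $k$th event below by $s=T-k$ gives

$$\sum_{k=0}^T\mathsf P\{N_0\le\nu,\ |W_k+\eta_k|\le c\}=\mathsf E\sum_{s=0}^T\mathbf 1\{N_s\le\nu,\ |W_T+\eta_T-W_s|\le c\}\le2c\nu .$$

Hence the conclusion holds almost surely on $\{N_0<\infty\}$, and by stationarity whenever some $N_s$ is finite. This covers the case $W_k\to-\infty$.

It remains to show that the range is almost surely not linear when all $N_s$ are infinite. Let $N_s^\ell$ count only indices $k<s+\ell$, and let $\mathcal I$ be the invariant $\sigma$-field. By Birkhoff's theorem, the set $\{s:N_s^\ell\le\nu\}$ has density $\mathsf P\{N_0^\ell\le\nu\mid\mathcal I\}$. As $\ell\to\infty$ this decreases to $\mathsf P\{N_0\le\nu\mid\mathcal I\}$. The latter is the density of $\{s:N_s\le\nu\}$, which is zero in the present case.

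Choose one index $s<T$ for each of the $L_T$ values $\lfloor W_s\rfloor$. Every $W_k$ is within distance 1 of at most three chosen $W_s$. Thus at most $3(T+\ell)/\nu$ chosen indices have $N_s^\ell>\nu$, and

$$\limsup_{T\to\infty}L_T/T\le 3/\nu+\mathsf P\{N_0^\ell\le\nu\mid\mathcal I\}.$$

Let $\ell\to\infty$ and then $\nu\to\infty$. □

## 3 Analysis

Some facts on convex sets are needed first. The *inradius* of a set is the largest radius of an open ball contained in it.

**Lemma 3** *Let $V$ be uniformly distributed on a bounded convex set $K\subset\mathbb R^n$ of inradius $r>0$. Let $|e|=1$ and $0<\delta<1$.*

*(a) $\langle e,V\rangle$ has a unimodal density bounded by $n/(2r)$.*

*(b) If distinct points of a finite set $\Gamma\subset\mathbb R$ are at least $r$ apart, then $\mathsf P\{\operatorname{dist}(\langle e,V\rangle,\Gamma)\le\delta r\}\le4n\delta$.*

*(c) $\mathsf P\{B(V,\delta r)\not\subset K\}\le n\delta$.*

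*(d) If $K'\subset K$ is convex with inradius $r'$, then $\mathsf P\{V\in K'\}\le n^2r'/r$.*

*(e) $\operatorname{diam}K\le2n\operatorname{vol}K/(\kappa_{n-1}r^{n-1})$.*

**Proof:** (a) By Brunn's theorem the volume of the sections orthogonal to $e$ is unimodal. The two cones joining a section to points that are extreme in the directions $\pm e$ have total height at least $2r$. So $\operatorname{vol}K$ is at least $2r/n$ times the volume of the section.

(b) Let $p$ be this density. At most two points of $\Gamma$ are closer than $r$ to a fixed mode of $p$. At any other point, $p$ is at most its average over the adjacent interval of length $r$ towards the mode, and these intervals do not overlap. Hence $\sum_{c\in\Gamma}p(c)\le(n+1)/r$. The same bound holds for $\Gamma+t$. Integrate over $|t|\le\delta r$.

(c) Assume $B(0,r)\subset K$. Then $(1-\delta)K+B(0,\delta r)\subset K$, and $V\in(1-\delta)K$ has probability $(1-\delta)^n\ge1-n\delta$.

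(d) Assume $r'>0$, since otherwise $K'$ is a null set. By John's theorem, $K'$ lies in the $n$-fold dilate of an inscribed ellipsoid. The shortest semi-axis of this ellipsoid is at most $r'$, so $K'$ lies in a slab of width $2nr'$. Apply (a).

(e) The closure of $K$ contains a cone of height at least $\frac12\operatorname{diam}K$ over an equatorial disc of an inscribed ball of radius $r$. □

### 3.1 Optima Consistent with the Rankings

Fix an algorithm (1)–(2) satisfying (D), together with $\sigma_0$ and $m_0$, and run it on $q$. The substitution $y\mapsto H^{1/2}y$ preserves the form of the algorithm, condition (D), and both properties of runs defined in Section 2.2. So let $H=I$. By translation invariance one may randomize the optimum in place of the starting point. Let therefore $X_0=0$, and let $\theta$ be uniform on an arbitrary ball $K_0$, independently of the seeds.

Let $\mathcal G_k$ be the $\sigma$-field generated by $(U_s,R_s)_{s<k}$. The state of generation $k$ is $\mathcal G_k$-measurable. Let the *cell* $K_k$ be the set of all optima in $K_0$ that would have produced the same rankings $R_0,\dots,R_{k-1}$ from the same seeds. Since $|y-\theta|^2-|y'-\theta|^2$ is affine in $\theta$, the cells are convex. They are nested, and almost surely have positive volume. Given $\mathcal G_k$ and all later seeds, $\theta$ is uniform on $K_k$. Let $r_k$ be the inradius of $K_k$.

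**Lemma 4** *Almost every fast run satisfies $\limsup_k k^{-1}\log(1/r_k)>0$.*

**Proof:** Since $\operatorname{vol}K_k\ge\kappa_nr_k^n$,

$$\mathsf P\{|Y_{k,i}-\theta|\le r_k/(k+1)^2\mid\mathcal G_k,U_k\}\le(k+1)^{-2n}.$$

Also, almost surely no sample equals $\theta$. The Borel–Cantelli lemma and the monotonicity of $r_k$ give $d_k\ge c\,r_k/(k+1)^2$ for all $k$, with a random $c>0$. □

### 3.2 Tuned Generations

Introduce the normalized quantities

$$V_k=\frac{\theta-X_k}{\sigma_k},\qquad\tilde K_k=\frac{K_k-X_k}{\sigma_k},\qquad\rho_k=\frac{r_k}{\sigma_k}.$$

For $C\ge1$, generation $k$ is called *$C$-tuned* if

$$\rho_k\ge1/C\qquad\text{and}\qquad\mathsf P\{|V_k|\le C\mid\mathcal G_k\}\ge1/C .$$

This event belongs to $\mathcal G_k$. In a $C$-tuned generation,

$$\kappa_nC^{-n}\le\operatorname{vol}\tilde K_k\le\kappa_nC^{n+1}\qquad\text{and}\qquad r_k/C^2\le\sigma_k\le C\,r_k.\tag{3}$$

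The key estimate says that a block of $\ell$ generations with an untuned start rarely shrinks the inradius by more than a polynomial factor.

**Lemma 5** *Let $c_1=8n|M|\lambda^2$. For every integer $\ell\ge2$ there is a constant $C=C(\ell)$ such that, whenever generation $k$ is not $C$-tuned,*

$$\mathsf P\{r_{k+\ell}<r_k/\ell^2\mid\mathcal G_k\}\le c_1/\ell .$$

**Proof:** Put $\delta=\ell^{-2}$. Start the algorithm at the point 0 with step size 1, in any mode. Feed it the seeds $U_k,\dots,U_{k+\ell-1}$ and any sequence of rankings. Over these finitely many branches, collect the bisecting hyperplanes of all pairs of distinct samples of the same generation.

The number of hyperplanes may be exponential in $\ell$. But each is orthogonal to one of the nonzero vectors $z_i(U_s,m)-z_j(U_s,m)$ with $k\le s<k+\ell$, and there are at most $Q=\ell|M|\lambda^2$ of these. So the hyperplanes can be written as

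$$\{v:\langle e_\alpha,v\rangle=c\},\qquad c\in\Gamma_\alpha,$$

with at most $Q$ unit vectors $e_\alpha$ and finite sets $\Gamma_\alpha$. The family $(e_\alpha,\Gamma_\alpha)_\alpha$ is independent of $(\mathcal G_k,\theta)$, and its law does not depend on $k$.

If $B(V_k,\delta\rho_k)$ lies in $\tilde K_k$ and meets none of the hyperplanes, then all its points produce the same $\ell$ rankings, so that $r_{k+\ell}\ge\delta r_k$. By Lemma 3(c), the inclusion fails with conditional probability at most $n\delta$. It remains to bound the probability of

$$\mathcal H=\{\operatorname{dist}(\langle e_\alpha,V_k\rangle,\Gamma_\alpha)\le\delta\rho_k\text{ for some }\alpha\}.$$

Call the seeds *regular* if every $\Gamma_\alpha$ lies in $[-G,G]$ and its distinct points are at least $1/G$ apart. Since the sets are finite, $G$ can be chosen so that the seeds are regular with probability at least $1-\delta$.

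On the unit sphere, the functions $w\mapsto\mathsf P\{\min_\alpha|\langle e_\alpha,w\rangle|\le t\}$ are upper semicontinuous. By (D) they decrease to zero as $t\downarrow0$, and by Dini's theorem they do so uniformly. Hence there is $C\ge\max(G,1/\delta)$ with

$$\mathsf P\{\min\nolimits_\alpha|\langle e_\alpha,v\rangle|\le2G\}\le\delta\qquad\text{for all }|v|>C.\tag{4}$$

A generation that is not $C$-tuned falls into one of two cases.

*Case 1: $\rho_k<1/C$.* For regular seeds, the points of each $\Gamma_\alpha$ are at least $\rho_k$ apart. By Lemma 3(b), $\mathcal H$ then has conditional probability at most $4nQ\delta$.

*Case 2: $\mathsf P\{|V_k|\le C\mid\mathcal G_k\}<1/C\le\delta$.* For regular seeds, $\mathcal H$ implies $|\langle e_\alpha,V_k\rangle|\le G+\delta\rho_k$ for some $\alpha$. So either $\min_\alpha|\langle e_\alpha,V_k\rangle|\le2\delta\rho_k$ or $\min_\alpha|\langle e_\alpha,V_k\rangle|\le2G$. The first event has conditional probability at most $2nQ\delta$ by Lemma 3(a). The second has conditional probability at most $2\delta$ by (4).

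In both cases the total is at most $(n+3+4nQ)\delta\le8nQ\delta=c_1/\ell$. □

**Lemma 6** *Almost every fast run has the following properties.*

*(a) For some $C$, the $C$-tuned generations have positive upper density.*

*(b) The sequence $(\log\sigma_k)$ has linear range.*

*(c) $\operatorname{diam}K_k\to0$.*

**Proof:** Fix $\ell\ge2$ and let $D_j=\log(r_{j\ell}/r_{(j+1)\ell})\ge0$. Given the seeds, the rankings of block $j$ split $K_{j\ell}$ into at most $3^{\lambda^2\ell}$ convex sets. Lemma 3(d) yields

$$\mathsf P\{D_j>x\mid\mathcal G_{j\ell}\}\le n^2\,3^{\lambda^2\ell}e^{-x}.$$

Thus $\mathsf E[D_j^2\mid\mathcal G_{j\ell}]\le c_2\ell^2$, where $c_2$ depends only on $n$ and $\lambda$, and the fourth moments of $D_j$ are bounded in $j$. The strong law for $L^2$-bounded martingale differences gives

$$\limsup_{N\to\infty}\frac1N\sum_{j<N}D_j^2\le c_2\ell^2\quad\text{almost surely.}$$

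Call block $j$ *large* if $D_j>2\log\ell$. By Lemma 5 and the same strong law, the large blocks whose first generation is not $C(\ell)$-tuned have upper density at most $c_1/\ell$. Let $\beta_\ell$ be the upper density of the other large blocks. By monotonicity of $r_k$ and the Cauchy–Schwarz inequality,

$$\limsup_{k\to\infty}\frac1k\log\frac1{r_k}=\limsup_{N\to\infty}\frac1{N\ell}\sum_{j<N}D_j\le\frac{2\log\ell}{\ell}+\sqrt{c_2\Big(\frac{c_1}{\ell}+\beta_\ell\Big)}.$$

Almost surely this holds for all $\ell$ at once. By Lemma 4, almost every fast run therefore has $\beta_\ell>0$ for some $\ell$. This proves (a).

Let $\mathcal T$ be the set of first generations of the blocks counted by $\beta_\ell$. From one element of $\mathcal T$ to the next, $r_k$ drops by a factor of at least 4. By (3), the number of $k\in\mathcal T$ sharing one value of $\lfloor\log\sigma_k\rfloor$ is bounded. Since $\mathcal T$ has positive upper density, (b) follows.

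By (3) and Lemma 3(e), $\operatorname{diam}\tilde K_k$ is bounded along $\mathcal T$, while $\sigma_k\to0$ along $\mathcal T$. As the cells are nested, (c) follows. □

### 3.3 Emergence of a Steady State

The ranking $R_k$ is a function of $(V_k,m_k,U_k)$, and $V_{k+1}=(V_k-a)/b$. So $S_k=(V_k,m_k)$ is a Markov chain on $E=\mathbb R^n\times M$. Let $P$ be its kernel and $\mu$ the product of Lebesgue measure and counting measure.

For a fixed seed, the transition map consists of finitely many invertible affine pieces. By Fubini's theorem, $P$ therefore maps absolutely continuous laws to absolutely continuous laws. In particular every $S_k$ has a density, and $P$ induces a positive contraction of $L^1(\mu)$ whose adjoint is $\varphi\mapsto P\varphi$.

The Neveu decomposition (Krengel 1985, Section 3.4, Theorem 4.6) applies to every such contraction. It states that $E$ is the disjoint union of two sets $E_+$ and $E_0$ with the following properties.

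* $E_+=\{p_*>0\}$ for some $p_*\ge0$ in $L^1(\mu)$ such that the measure $p_*\mu$ is invariant.
* $E_0=\{\varphi>0\}$ for some $\varphi\ge0$ in $L^\infty(\mu)$ such that $\|\sum_jP^{k_j}\varphi\|_\infty<\infty$ for a sequence $k_0<k_1<\cdots$.

Let $\Omega_+$ be the event that $S_k\in E_+$ for some $k$.

**Lemma 7** *Almost every fast run belongs to $\Omega_+$.*

**Proof:** Put $A_N=N^{-1}\sum_{k<N}P^k$. Then $\|A_N\varphi-A_NP^{k_j}\varphi\|_\infty\le2k_j\|\varphi\|_\infty/N$. Averaging over $j<J$ gives $\limsup_N\|A_N\varphi\|_\infty\le J^{-1}\|\sum_jP^{k_j}\varphi\|_\infty$. Hence $\|A_N\varphi\|_\infty\to0$.

Let $\varphi_k=\mathsf E[\varphi(S_k)\mid\mathcal G_k]$. By the Markov property, and because $S_{jN}$ has a density,

$$\mathsf E\Big[\frac1N\sum_{k=jN}^{(j+1)N-1}\varphi_k\ \Big|\ \mathcal G_{jN}\Big]=\mathsf E[A_N\varphi(S_{jN})\mid\mathcal G_{jN}]\le\|A_N\varphi\|_\infty .$$

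The block averages are bounded and $\mathcal G_{(j+1)N}$-measurable. Apply the martingale strong law to them and let $N\to\infty$. It follows that the Cesàro means of $(\varphi_k)$ tend to zero almost surely. By Lemma 6(a), almost every fast run thus has a constant $C$ and a sequence of $C$-tuned generations along which $\varphi_k\to0$.

In such a generation the conditional density of $S_k$ is at most $C^n/\kappa_n$, by (3). For every $t>0$ this gives

$$\frac1C\le\mathsf P\{|V_k|\le C\mid\mathcal G_k\}\le\mathsf P\{\Omega_+\mid\mathcal G_k\}+\frac{\varphi_k}{t}+\frac{C^n}{\kappa_n}\,\mu\{|v|\le C,\ 0<\varphi<t\}.$$

Let $k\to\infty$ along the sequence and then $t\to0$. Martingale convergence yields $\mathsf P\{\Omega_+\mid\mathcal G_\infty\}\ge1/C$.

On the $\mathcal G_\infty$-measurable event $\{\operatorname{diam}K_k\to0\}$, the optimum $\theta$ is the limit of the centroids of the cells. Since $\Omega_+$ is determined by $\theta$ and the seeds, $\mathsf P\{\Omega_+\mid\mathcal G_\infty\}$ equals the indicator of $\Omega_+$ on this event. Lemma 6(c) completes the proof. □

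If $p_*=0$, Lemma 7 shows that almost no run is fast. Otherwise normalize $p_*$ and start the chain from it. Then $(S_k,U_k)$ is stationary, and for each $i$ Lemma 2 applies to

$$\Delta_k=\log b(U_k,m_k,R_k),\qquad\eta_k=\log|z_i(U_k,m_k)-V_k| .$$

Here $W_k=\log(\sigma_k/\sigma_0)$ and $W_k+\eta_k=\log(|Y_{k,i}-\theta|/\sigma_0)$. Let $\mathcal B$ be the event that $(\log\sigma_k)$ has linear range but the run does not stop exploring. By Lemma 2, $\mathcal B$ has probability zero under the stationary law, and hence from $\mu$-almost every state in $E_+$.

Return to the original initialization. The event $\mathcal B$ is unaffected by deleting finitely many generations or rescaling the run. The Markov property and the absolute continuity of $S_k$ therefore give $\mathsf P(\mathcal B\cap\{S_k\in E_+\})=0$ for all $k$. Thus $\mathsf P(\mathcal B\cap\Omega_+)=0$. By Lemmas 6(b) and 7, almost every fast run stops exploring. Since the ball $K_0$ was arbitrary, this proves the main result.

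**Theorem 1** *Let an algorithm (1)–(2) satisfying (D) run on a positive definite quadratic, with any $\sigma_0$ and $m_0$. For Lebesgue-almost every starting point, almost surely the run either stops exploring or satisfies $k^{-1}\log d_k\to0$.* □

Lemma 1 turns this into the announced impossibility.

**Theorem 2** *Let an algorithm (1)–(2) satisfying (D) have fixed $\sigma_0,m_0$ and a starting point drawn from a density. Suppose its run on some positive definite quadratic is fast with probability $p>0$. Then it is not globally convergent. For every $\epsilon>0$ there is a $C^\infty$ function, equal to that quadratic outside a ball, on which the best sampled value tends to the global minimum with probability at most $1-p+\epsilon$.* □

## 4 Extensions of the Scenario

### 4.1 Subexponential Speed

Exponential speed cannot be replaced in Theorem 2 by any slower speed. To see this, add jumps $J_k\ge0$ to a $(1+1)$-ES with a $1/5$-rule. Let $Z_k$ be independent standard normal vectors, let $I_k$ be the indicator of the success $f(X_k+\sigma_kZ_k)<f(X_k)$, and set

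$$X_{k+1}=X_k+I_k\sigma_kZ_k,\qquad\log\sigma_{k+1}=\log\sigma_k+5I_k-1+J_k.\tag{5}$$

For now $(J_k)$ is a fixed sequence, and $\Lambda_k=\sum_{s<k}(J_s-1)$. The function $f$ is continuous with bounded lower level sets, and $X_0,\sigma_0$ are arbitrary. A minimizer is called *nondegenerate* if $f$ is $C^2$ near it with positive definite Hessian there.

**Lemma 8** *If $\limsup\Lambda_k=\infty$ and $\liminf\Lambda_k=-\infty$, then $f(X_k)\to\min f$ almost surely.*

**Proof:** Fix $\epsilon>0$. Given the past, let $p_k$ be the probability that the $k$th offspring lies in the open set $\{f<\min f+\epsilon\}$, and let $s_k$ be the probability of a success. All parents lie in one bounded lower level set. Hence there are constants $c,c'>0$ such that

$$p_k\ge c\,\sigma_k^{-n}\ge c's_k\qquad\text{whenever }\sigma_k\ge1 .$$

Suppose the open set is never sampled. By the conditional Borel–Cantelli lemma, $\sum p_k<\infty$ almost surely on this event. So $\log\sigma_k\in[0,1]$ only finitely often. Now $\log\sigma_k\ge\log\sigma_0+\Lambda_k$ is unbounded above, and $\log\sigma_k$ falls by at most 1 per step. Therefore $\log\sigma_k>1$ eventually.

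It follows that $\sum s_k<\infty$, so there are only finitely many successes. Then $\log\sigma_k-\Lambda_k$ is eventually constant, which contradicts $\liminf\Lambda_k=-\infty$. □

**Lemma 9** *Suppose in addition that $f$ has a unique global minimizer $\theta$, which is nondegenerate. There is a constant $A>0$ depending only on $f$ such that almost surely*

$$A\log|X_k-\theta|\le\min_{s\le k}\Lambda_s+k^{2/3}+O(1),$$

*where the $O(1)$ term may be random.*

**Proof:** Assume $f(\theta)=0$ and $X_0\ne\theta$, so that almost surely $X_k\ne\theta$ for all $k$. On a small ball around $\theta$, the Hessian is bounded, $f(x)$ is comparable to $|x-\theta|^2$, and $|\nabla f(x)|$ is comparable to $|x-\theta|$. Choose $\epsilon$ so that $\mathcal U=\{f<\epsilon\}$ lies in the concentric ball of half the radius. By Lemma 8, the parent enters $\mathcal U$ and stays there.

For a parent $x\in\mathcal U\setminus\{\theta\}$ put $u=\log\sigma-\frac12\log f(x)$. Let $s$ and $s'$ be the probabilities that the offspring lies in $\{f<f(x)\}$ and in $\{f<e^{-2}f(x)\}$, respectively. For $\sigma|Z|\le|x-\theta|$, Taylor's formula gives

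$$f(x+\sigma Z)-f(x)=\sigma\langle\nabla f(x),Z\rangle+O(\sigma^2|Z|^2).$$

So $s\to1/2$ as $u\to-\infty$, uniformly in $x$. Fix $u_*$ such that $s\ge2/5$ for $u\le u_*$.

For $u\ge u_*-4$, both level sets lie within distance $O(\sigma)$ of $x$ and have volume comparable to $f(x)^{n/2}$. Hence both $s$ and $s'$ are comparable to $e^{-nu}$. One can therefore choose $A>1$ with

$$(A-1)s'\ge5s\ \text{ for }u\ge u_*+1,\qquad(A-1)s'\ge5\ \text{ for }u_*-4\le u\le u_*+1.\tag{6}$$

Let $u_k$ be the value of $u$ in step $k$, and put

$$\gamma_k=\tfrac12\log\frac{f(X_k)}{f(X_{k+1})}\ge0,\qquad\Phi_k=\tfrac A2\log f(X_k)+|u_k-u_*|-\Lambda_k .$$

Since $u_{k+1}=u_k+5I_k-1+J_k+\gamma_k$, the triangle inequality gives $\Phi_{k+1}-\Phi_k\le\xi_k$, where

$$\xi_k=1+|u_k+5I_k-1-u_*|-|u_k-u_*|-(A-1)\mathbf 1\{\gamma_k>1\}.$$

The jump $J_k$ has cancelled, and $\xi_k$ is bounded. For $X_k\in\mathcal U$, its conditional mean is at most

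* $2-5s$ if $u_k\le u_*-4$;
* $5s-(A-1)s'$ if $u_k\ge u_*+1$;
* $5-(A-1)s'$ otherwise.

All three bounds are nonpositive, by the choice of $u_*$ and by (6). Azuma's inequality and the Borel–Cantelli lemma show that $\sum_{j<k}\xi_j\mathbf 1\{X_j\in\mathcal U\}\le k^{2/3}$ eventually. Hence $\Phi_k\le k^{2/3}+O(1)$ and

$$\tfrac A2\log f(X_k)\le\Lambda_k+k^{2/3}+O(1).$$

The claim follows because $f(X_k)$ is nonincreasing and eventually comparable to $|X_k-\theta|^2$. □

Now let $h(k)=o(k)$ be given, and assume without loss of generality that $h(k)\ge k^{2/3}$. Put $t_0=1$. For $j\ge1$ choose integers $t_j\ge16^jt_{j-1}$ such that $h(k)\le64^{-(j+1)}k$ for all $k\ge t_j$. Let the $J_k$ be independent of each other and of the $Z_k$, with

$$\mathsf P\{J_k=t_j\}=2^{-j}/t_j\quad(j\ge1),\qquad J_k=0\text{ otherwise.}$$

Then (5) has the form (1)–(2), with one mode and seeds $(Z_k,J_k)$, and it satisfies (D). Since $\mathsf EJ_k=1$, the sequence $(\Lambda_k)$ is a nondegenerate random walk with mean zero. It is almost surely unbounded in both directions, so Lemmas 8 and 9 apply conditionally on $(J_k)$.

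It remains to bound the running minimum of $\Lambda_k$. The probability that $J_s\ge t_j$ for some $s<t_j$ is at most $2^{1-j}$. The truncated variables $J_s\mathbf 1\{J_s<t_j\}$ have mean $1-2^{1-j}$ and variance at most $t_{j-1}$. Their averages form a reversed martingale. By Doob's inequality, the probability that the average of the first $k$ of them exceeds $1-2^{-j}$ for some $k\ge16^jt_{j-1}$ is at most $4^{-j}$. So almost surely, for all large $j$,

$$\Lambda_k\le-2^{-j}k\qquad\text{for }16^jt_{j-1}\le k\le t_j.\tag{7}$$

For $t_{j-1}\le k\le16^jt_{j-1}$, inequality (7) for $j-1$ gives $\Lambda_{t_{j-1}}\le-32^{-j}k$. Together,

$$\min_{s\le k}\Lambda_s\le-32^{-j}k\le-2^jh(k)\qquad\text{for }t_{j-1}\le k\le t_j .$$

The factor $2^j$ eventually absorbs the constant $A$ and the error terms of Lemma 9. This proves the following result.

**Theorem 3** *For every $h(k)=o(k)$ there is a law for independent jumps $J_k$ such that algorithm (5) has the following properties, in every dimension and from every initial state. For every continuous $f$ with bounded lower level sets, $f(X_k)\to\min f$ almost surely. If moreover the global minimizer $\theta$ is unique and nondegenerate, then almost surely $|X_k-\theta|\le e^{-h(k)}$ for all large $k$.* □

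### 4.2 An Exogenous Schedule

The finiteness of the memory in Theorems 1 and 2 cannot simply be dropped. Give algorithm (5) an iteration counter, and let $J_k=2k$ if $k$ is a power of 4 and $J_k=0$ otherwise. Then

$$\Lambda_{4^j}\le-4^j/3,\qquad\Lambda_{4^j+1}\to\infty,\qquad\min_{s\le k}\Lambda_s\le-k/12 .$$

By Lemmas 8 and 9 this algorithm is globally convergent, and it is exponentially fast whenever the global minimizer is unique and nondegenerate. Its step size follows an external schedule, which is what self-adaptation was meant to avoid.

### 4.3 Covariance Matrices, Evolution Paths and Populations

For richer states the negative result persists if a steady state is assumed. Consider any sampling algorithm on a continuous $f$ with bounded lower level sets and minimizer $\theta$. Suppose there are a scale $\sigma_k>0$ and a time-homogeneous Markov chain $(\Xi_k)$ on a Polish space such that

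$$\log(\sigma_{k+1}/\sigma_k)=\Delta(\Xi_{k+1}),\qquad(Y_{k,i}-\theta)/\sigma_k=y_i(\Xi_{k+1})\quad(i\le\lambda)$$

for measurable maps $\Delta$ and $y_i$. For a scale-invariant algorithm on a quadratic, $\Xi_k$ is the normalized state, enlarged to record the last generation. It may contain a covariance matrix, evolution paths or a population.

Under any invariant probability law, Lemma 2 shows that almost every run with $\sigma_k\to0$ stops exploring. The exceptional event is shift-invariant, so its probability is a bounded harmonic function of the initial state. For a positive Harris recurrent chain such functions are constant (Meyn and Tweedie 2009, Chapter 17). In that case the exceptional event has probability zero from every state.

Alternatively, suppose the chain is weak Feller and $\Delta$ is continuous and bounded below. Suppose that, for some initial state, the averaged laws $\pi_T=T^{-1}\sum_{k=1}^T\operatorname{law}(\Xi_k)$ are tight and $\liminf_T T^{-1}\mathsf E\log\sigma_T<0$. Along a subsequence realizing this lower limit, $\pi_T$ has a weak limit point $\pi$, which is invariant. Since $\int\Delta\,d\pi_T=T^{-1}\mathsf E\log(\sigma_T/\sigma_0)$, lower semicontinuity gives $\int\Delta\,d\pi<0$. By Birkhoff's theorem, $\sigma_k\to0$ with positive probability under $\pi$. The two cases give the following result.

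**Theorem 4** *(a) If $(\Xi_k)$ is positive Harris recurrent, then from every initial state almost every run with $\sigma_k\to0$ stops exploring.*

*(b) Under the Feller, continuity, boundedness, tightness and speed assumptions of the preceding paragraph, there is an initial state from which the run stops exploring with positive probability.* □

Whenever the run stops exploring with positive probability, Lemma 1 excludes global convergence.

## 5 Discussion

Within the class of Section 2.1, the failure observed by Rudolph (1999) cannot be repaired by heavier tails, more offspring or a different adaptation rule without losing exponential speed. A fast run loses track of its initial length scale, and then visits that scale only finitely often. Theorems 2 and 3 locate the boundary: an error of order $e^{-ck}$ is incompatible with global convergence, while every prescribed order $e^{-o(k)}$ is compatible with it.

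The statements are asymptotic. The valley constructed in Theorem 2 may be narrow, and Theorem 3 gives no useful bound on the time needed to find a global valley. Their practical message concerns design: a guarantee of both properties requires an ingredient outside this class, such as the counter of Section 4.2 or a stored initial scale, as used by restart strategies.

Two matters are not settled here. Nothing is claimed for mutations that violate (D). For evolution paths and covariance adaptation, Theorem 4 assumes the stability that Section 3 derives. It remains open which of these richer mechanisms are forced into a steady state by exponential speed alone.

## References

Y. Akimoto, A. Auger, and T. Glasmachers (2018). Drift theory in continuous search spaces: Expected hitting time of the (1+1)-ES with 1/5 success rule. In *Proceedings of GECCO 2018*, pp. 801–808.

A. Auger and N. Hansen (2016). Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. *SIAM Journal on Optimization 26*(3), 1589–1624.

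H. C. P. Berbee (1979). *Random Walks with Stationary Increments and Renewal Theory*. Amsterdam: Mathematisch Centrum.

M. Dietzfelbinger, J. E. Rowe, I. Wegener, and P. Woelfel (2010). Tight bounds for blind search on the integers and the reals. *Combinatorics, Probability and Computing 19*, 711–728.

H. Fournier and O. Teytaud (2011). Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. *Algorithmica 59*, 387–408.

A. Gissler (2026). Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263.

T. Glasmachers (2020). Global convergence of the (1+1) evolution strategy to a critical point. *Evolutionary Computation 28*(1), 27–53.

C. Huang and Z. Zhang (2026). Non-convergence analysis of probabilistic direct search. arXiv:2606.01320.

C. Kappler (1996). Are evolutionary algorithms improved by large mutations? In *Parallel Problem Solving from Nature IV*, pp. 346–355. Berlin: Springer.

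G. Keller (1990). Exponents, attractors and Hopf decompositions for interval maps. *Ergodic Theory and Dynamical Systems 10*, 717–744.

U. Krengel (1985). *Ergodic Theorems*. Berlin: de Gruyter.

S. Meyn and R. L. Tweedie (2009). *Markov Chains and Stochastic Stability* (2nd ed.). Cambridge University Press.

G. Rudolph (1999). Self-adaptation and global convergence: A counter-example. Reihe Computational Intelligence 59, Universität Dortmund.

G. Rudolph (2001). Self-adaptive mutations may lead to premature convergence. *IEEE Transactions on Evolutionary Computation 5*(4), 410–414.

F. Spitzer (1964). *Principles of Random Walk*. Princeton: Van Nostrand.

C. Touré, A. Auger, and N. Hansen (2023). Global linear convergence of evolution strategies with recombination on scaling-invariant functions. *Journal of Global Optimization 86*, 163–203.

M. Tsujii (2001). Absolutely continuous invariant measures for expanding piecewise linear maps. *Inventiones Mathematicae 143*, 349–373.

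X. Yao and Y. Liu (1996). Fast evolutionary programming. In *Proceedings of the Fifth Annual Conference on Evolutionary Programming*, pp. 451–460. Cambridge (MA): MIT Press.
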